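# How Much Can Historical Control Data Help in Sequential Policy Evaluation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2024) estimate a treatment effect by weighting an experimental and a historical estimate of the control policy's value. We determine how far this can be improved in switchback experiments when the nuisance functions must be learned and the number of states $K$ is polynomially larger than the number of days $n$. In this regime, every such weighted estimator is inconsistent in the worst case, even with the oracle weight and no shift. Nevertheless, a long history recorded under the control alone makes it possible to evaluate the *treatment*. With $T$ alternating periods and transition probabilities of order $1/K$, the minimax mean square error (MSE) falls from a constant to $\min(1,K^{T-1}/n^T)$. We prove matching upper and lower bounds for every size of shift in the rewards and in the dynamics. We also construct a confidence interval that is valid under arbitrary shift and has the optimal order of length at every shift level.

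## 1. Introduction

**Motivation.** Li et al. (2024) combine a two-arm experiment with historical data collected under the control. Their estimators of the average treatment effect (ATE) can be written as
$$\widehat\tau_w=\widehat J^{1}_e-\{w\widehat J^{0}_e+(1-w)\widehat J_h\},\tag{1}$$
where $\widehat J^a_e$ estimates the value of arm $a$ from the experiment, and $\widehat J_h$ estimates the control value from the history. Their benchmark is the oracle choice of $w$. No choice of $w$ affects the error of $\widehat J^1_e$. This looks unavoidable, since the history contains no treated observation. Two examples show that it depends on the horizon.

**Example 1: one period.** With $n$ bounded rewards per arm, the difference in means has MSE $O(1/n)$. A two-point argument on the treated reward gives a lower bound of the same order, whatever the history. History thus improves the minimax MSE by at most a constant factor.

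**Example 2: two periods.** Suppose that some days are treated only in the morning, and the others only in the afternoon. To evaluate a fully treated day, one must join treated mornings to treated afternoons from other days, and divide by the probability of the state at which those afternoons begin. That state is produced by a morning *under the control*. Its distribution is therefore recorded in the history.

**Challenge.** The distribution supplied by the history may have shifted, and the experiment is too small to estimate it again. One must determine how much of the shift can be corrected, and how much can be detected.

**Contributions.** We study the alternating design used in the ridesharing simulations of Li et al. (2024), without their assumption that a nuisance function is correctly specified.

**Methodologically,** we construct estimators that stitch treated periods together using weights learned from the history. They correct a shift in the dynamics to any fixed order.

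**Theoretically,** we show that these estimators are minimax rate optimal. Put
$$\sigma_j=\frac1{\sqrt n}\Big(\frac Kn\Big)^{(T-1+j)/2},\qquad \Gamma(\Delta)=\max_{j\ge0}\min(\sigma_j,\Delta^j),\qquad \kappa=\frac{K^{1/4}}{\sqrt n},$$
with $0^0=1$. Table 1 lists the rates. The improvement in worst-case MSE over (1) can be any power of $n$ below one.

*Table 1. Optimal rates for $K\ge n^{1+\gamma}$ and $m$ historical days, each capped at one. The last three rows assume $m\ge n^2$.*

| Setting | Criterion | Rate |
|---|---|---|
| History used only for the control value | Root MSE | $1$ |
| Short history, $m^{1+\gamma}\le K$ | Root MSE | $1$ |
| No shift | Root MSE | $\sigma_0$ |
| Mean shift $\le B$, dynamics shift $\le\Delta$ | Root MSE | $B+\Gamma(\Delta)$ |
| Validity under all shifts, actual shift $\le D$ | Interval length | $\sigma_0+\kappa+D$ |

## 2. Related Work

**Data integration in causal inference.** The relevant results fall into two groups.

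1. The first combines an unbiased estimator with a possibly biased one (Bickel, 1984; Chen et al., 2021; Oberst et al., 2022; Armstrong et al., 2023; Zhang et al., 2026). In such models, borrowing typically gives no gain in power under strict error control (Kopp-Schneider et al., 2020).
2. The second learns a prognostic score from historical controls and adjusts both arms with it (Schuler et al., 2022).

In both groups, the experiment already provides a root-$n$ estimator.

**Off-policy evaluation.** Parametric rates are available when the nuisance functions can be estimated (Kallus & Uehara, 2020), or when each state is visited often (Yin & Wang, 2020). Jia et al. (2024) prove lower bounds for large state spaces. The idea of joining observed transitions into artificial trajectories appears in Fonteneau et al. (2010).

**Functional estimation.** The closest work is by Zeng et al. (2024). For a single-stage observational study with $K$ covariate values, they prove an MSE lower bound of order $K^2/(n\log n)^2$. They also obtain rates of order $K/n^2+1/n$ under additional structure. Our correction terms follow the higher-order influence functions of Robins et al. (2008). The lower bounds combine moment matching (Wu & Yang, 2019) with a percolation argument in the spirit of Polyanskiy & Wu (2020). We also use the adaptation principle of Lepski (1991), and the idea of estimating a squared error to build a confidence set (Robins & van der Vaart, 2006).

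*Remark 1.* The unshifted rate for $T=2$ and the inconsistency without history are close analogues of these single-stage results. To our knowledge, the following are new: the polynomial gain from control-only history, the matching bounds in both the number of periods and the shift, and the optimal confidence interval.

## 3. Estimators under the Alternating Design

**Summary.** We learn two pilot functions from the history, stitch the treated periods, and then attach a data-driven bound on the bias. The constants $\epsilon$ and $\gamma$ are specified in Section 5.

**Data.** A day has $T\ge2$ periods and follows a time-varying Markov decision process with $K$ states. The pair $(R_t,S_{t+1})$ is drawn given the state $S_t$ and the action $A_t\in\{0,1\}$. A period may represent a block of time steps sharing one action.

The experiment $\mathcal D_e$ has $n$ days with actions $1,0,1,\dots$ and $n$ days with actions $0,1,0,\dots$. The history $\mathcal D_h$ has $m$ days under the control, with its own initial law, transitions and rewards. All days are independent.

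Write $\langle f\rangle=K^{-1}\sum_sf(s)$, and take all densities relative to the uniform law. The experiment has initial density $d_1$, transition densities $p^a_t(s,s')$ and mean rewards $r^a_t(s)$. Their historical counterparts are $d^h_1$, $p^h_t$ and $r^h_t$. Let $q_t$ and $u_t$ be the densities of $S_t$ on experimental days with $A_t=1$ and $A_t=0$, respectively.

**Objective.** Let $\mathbb E^a$ denote expectation in the experimental environment when action $a$ is always taken. The ATE is $\tau=J^1-J^0$, where $J^a=\mathbb E^a\sum_tR_t$. Let $V^h_t$ be the historical value function. Following Li et al. (2024), the mean shift is
$$b_h=J^0-\langle d_1V^h_1\rangle.$$
We call $\max|p^0_t-p^h_t|$ the *dynamics shift* and $\max|r^0_t-r^h_t|$ the *reward shift*, with maxima over periods and states.

**Two pilot estimators.** Let $I=\lceil2/\gamma\rceil$. Divide the days of each action sequence into equal folds numbered $0,\dots,T+I$, discarding any remainder.

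**Definition 1 (Value Pilot).** Let $\widehat V_t(s)$ be the average of $R_t+\dots+R_T$ over historical days with $S_t=s$, or zero if there are none. Put $\widehat V_{T+1}=0$. Let $\widehat J_h$ be the average of $\widehat V_1(S_1)$ over fold 1.

**Definition 2 (Density Pilot).** For $t\ge2$, let $\widehat W$ be the empirical law of $(S_{t-1},S_t)$ in the history. Consider the laws $\widetilde d(s)\widetilde p(s,s')/K^2$ whose density $\widetilde d$ and transition density $\widetilde p$ take values in $[\epsilon,1/\epsilon]$. Choose one closest to $\widehat W$ in the norm
$$\|W\|_\square=\max_{|\varphi|,|\chi|\le1}\Big|\sum_{s,s'}\varphi(s)W(s,s')\chi(s')\Big|.$$
Let $\widehat q_t$ be the average of $\widetilde p(S_{t-1},\cdot)$ over the days in fold 0 with $A_t=1$.

**The proposed estimators.** Fix $t\le T$ and nonnegative integers $\mathbf i=(i_2,\dots,i_t)$ with sum $|\mathbf i|\le I$. For each $l\le t$, take a treated transition $(S_l,R_l,S'_l)$ from period $l$. For $l\ge2$, also take the period-$l$ states $Y_{l,1},\dots,Y_{l,i_l}$ of further days treated in that period. Assign these $t+|\mathbf i|$ arguments to distinct nonzero folds, and define
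$$\psi_{t,\mathbf i}=R_t\prod_{l=2}^t\left[\frac{K\,\mathbb I(S'_{l-1}=S_l)}{\widehat q_l(S_l)}\prod_{b=1}^{i_l}\Big(1-\frac{K\,\mathbb I(Y_{l,b}=S_l)}{\widehat q_l(S_l)}\Big)\right].\tag{2}$$
Let $\overline\psi_{t,\mathbf i}$ be the average of (2) over all choices of one eligible day from each assigned fold.

**Definition 3 (Stitched Estimator).** For $0\le j\le I$,
$$\widehat\tau_j=\sum_{t=1}^T\sum_{|\mathbf i|\le j}\overline\psi_{t,\mathbf i}-\widehat J_h.$$

The best order $j$ depends on the shift. To avoid choosing it, start from $\widehat\tau_0$ and project successively onto the intervals $[\widehat\tau_j-L\sigma_j,\widehat\tau_j+L\sigma_j]$ for $j=1,\dots,I$, where $L$ is a large constant. Finally, project onto $[-2T,2T]$, and call the result $\widetilde\tau$.

**Confidence interval.** For each fold $b\in\{1,2\}$, define two functions of $s$:

- $\widehat v^{(b)}_t(s)$ is the average of $1-K\mathbb I(S_t=s)/\widehat q_t(s)$ over days with $A_t=1$;
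- $\widehat f^{(b)}_t(s)$ is the average of $K\mathbb I(S_t=s)\{R_t+\widehat V_{t+1}(S_{t+1})-\widehat V_t(s)\}$ over days with $A_t=0$.

Put $\widehat Q=\sum_{t\ge2}\langle\widehat v^{(1)}_t\widehat v^{(2)}_t\rangle+\sum_{t\ge1}\langle\widehat f^{(1)}_t\widehat f^{(2)}_t\rangle$. The interval is
$$\widehat\tau_0\pm L\Big(\sigma_0+\kappa+\sqrt{\max(\widehat Q,0)}\Big),\tag{3}$$
intersected with $[-2T,2T]$. Like the pessimistic estimator of Li et al. (2024), it uses an upper confidence bound on the bias. Here the bound comes from squared residuals, which can be estimated even when $b_h$ cannot.

## 4. Extension to Other Designs

The construction applies to any fixed collection of action sequences. Call a maximal interval of treated periods in a sequence a *run*, and let $k$ be the smallest number of runs that cover the day. Without shift, the minimax MSE is of order $\min(1,K^{k-1}/n^k)$. The alternating design has $k=T$, while a design containing fully treated days has $k=1$. Appendix B gives the statement and proof.

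## 5. Theoretical Properties

**Summary.** We first obtain the minimax rate. We then identify three restrictions that each remove the whole gain. The last results concern inference.

**Assumption 1 (Coverage).** For some $0<\epsilon\le1/2$, the densities $d_1$, $d^h_1$, $p^a_t$ and $p^h_t$ take values in $[\epsilon,1/\epsilon]$.

**Assumption 2 (Boundedness).** All rewards lie in $[-1,1]$.

**Assumption 3 (Many States).** $K$ is a multiple of four, and $K\ge n^{1+\gamma}$ for some $\gamma>0$.

*Remark 2.* Assumption 1 bounds the state-action density ratios by $2\epsilon^{-2}$. It is stronger than a bound on those ratios, and Theorem 3(iii) shows that such a bound alone would not suffice.

Throughout, $T$, $\epsilon$, $\gamma$ and $\alpha\in(0,1/4]$ are fixed, and $n$ is sufficiently large. The positive constants $c$, $C$ and $L$ depend only on these four parameters. Let $\mathcal M$ be the class of instances satisfying the assumptions. For $B,\Delta,D\in[0,1]$, define two subclasses:

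- $\mathcal M(B,\Delta)$, in which $|b_h|\le B$ and the dynamics shift is at most $\Delta$;
- $\mathcal N(D)$, in which the reward and dynamics shifts are both at most $D$.

### 5.1. Optimality of the Stitched Estimator

**Theorem 1 (MSE of the stitched estimator).** *For every instance in $\mathcal M$ with dynamics shift at most $\Delta$, and every $j\le I$,*
$$\mathbb E(\widehat\tau_j-\tau-b_h)^2\le C\big(\sigma_j^2+\Delta^{2j+2}+K/m\big).$$

The three terms are the variance of stitching, the uncorrected part of the shift, and the error of the pilots. The proof gives the same bound for $\widehat\tau_j+\widehat J_h$ as an estimator of $J^1$, however much the rewards have shifted.

**Theorem 2 (Minimax rate).** *If $m\ge n^2$, then for all $B,\Delta\in[0,1]$,*
$$c\{B+\Gamma(\Delta)\}^2\le\inf_{\widehat\tau}\sup_{\mathcal M(B,\Delta)}\mathbb E(\widehat\tau-\tau)^2\le C\{B+\Gamma(\Delta)\}^2.$$
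*The lower bound holds even if the historical law is known exactly.*

The function $\Gamma$ is a staircase. For example, $T=2$ and $K=n^{5/4}$ give the following consecutive ranges.

| $\Delta$ up to | $n^{-3/8}$ | $n^{-1/4}$ | $n^{-1/8}$ | $n^{-1/16}$ | $n^{-1/24}$ | $1$ |
|---|---|---|---|---|---|---|
| $\Gamma(\Delta)$ | $n^{-3/8}$ | $\Delta$ | $n^{-1/4}$ | $\Delta^2$ | $n^{-1/8}$ | $\Delta^3$ |

Thus $b_h$ alone does not determine the usefulness of the history. Moreover, whenever $\sigma_0\to0$, the history yields consistency under all vanishing shifts. This includes shifts far above $\sqrt{\log n/n}$, the level beyond which the weights of Li et al. (2024) discard it.

**Corollary 1 (Unknown shift).** *Let $m\ge n^2$. For every $B,\Delta$ and every instance in $\mathcal M(B,\Delta)$, we have $|\widetilde\tau-\tau|\le B+C\,\Gamma(\Delta)$ with probability at least $1-\alpha$.*

### 5.2. Limits of Weighting

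**Theorem 3 (What the gain requires).** *Suppose that the history has exactly the law of the experiment's control policy. The minimax MSE is nevertheless at least $c$ in each of the following cases.*

*(i) The estimator receives only $\mathcal D_e$ and the exact reward and value functions of the control.*

*(ii) The estimator receives both datasets, but $m^{1+\gamma}\le K$.*

*(iii) The historical law is known and $T\ge3$, but Assumption 1 is imposed only on the marginal state densities, under the two action sequences and the two constant policies.*

**Corollary 2 (Gap to the oracle weight).** *Consider (1), with the treatment-arm nuisance functions fitted on $\mathcal D_e$. Suppose that its two control-value estimates vanish when all control rewards are zero. Then its worst-case MSE over $\mathcal N(0)$ is at least $c$ for every weight, including the oracle weight. If $K\asymp n^{1+\gamma}$ and $m\ge n^2$, the worst-case MSE of $\widehat\tau_0$ over $\mathcal N(0)$ is $O(n^{-1+\gamma(T-1)})$.*

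*Remark 3.* This does not contradict Li et al. (2024), whose theory assumes a correct nuisance function. It shows that the history can substitute for that assumption. Theorems 1 and 3(ii) place the amount of history needed for consistency at $m=K^{1+o(1)}$. We do not determine the exact rate throughout the range $K\ll m\ll n^2$.

### 5.3. Inference under Arbitrary Shift

**Theorem 4 (Optimal length).** *The interval (3) has coverage at least $1-\alpha$ on $\mathcal M$. If $m\ge n^2$, then for every $D\in[0,1]$ its expected length on $\mathcal N(D)$ is at most*
$$C\min(1,\sigma_0+\kappa+D).$$
*Conversely, every interval with coverage $1-\alpha$ on $\mathcal M$ has worst-case expected length at least $c\min(1,\sigma_0+\kappa+D)$ on $\mathcal N(D)$.*

**Corollary 3 (Robustness at no cost in rate).** *Suppose that $T\ge3$, $m\ge n^2$ and $K^{1-1/T}\ll n\le K^{1-1/(2T-2)}$. For every $D$, the worst-case expected length of (3) on $\mathcal N(D)$ is of order $\sigma_0+D$. This is optimal even among intervals that know $D$ and need to be valid only on $\mathcal N(D)$.*

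## A. Proofs of the Results in Section 5

### A.1. Notations and Auxiliary Lemmas

We use the following notation.

- $\mathbb E'$ and $\mathrm{Var}'$ condition on $\mathcal D_h$ and fold 0.
- $v_t=1-q_t/\widehat q_t$. Both densities lie in $[\epsilon,1/\epsilon]$, so $|v_t|\le\epsilon^{-2}$.
- In the lower bounds, a state is $s=(g,x,y)$, with $x,y\in\{\pm1\}$ and *group* $g\in\{1,\dots,G\}$. Here $G=K/4$, and $\lambda=n/G$ tends to zero.
- For $|\theta|\le1$, $\Pi_{i,\theta}$ is the following law of $(\omega,\xi)$. Take $U$ uniform on $[0,\pi]$, put $\omega=\cos U$, and draw $\xi\in\{\pm1\}$ with conditional mean $\theta\cos(iU)$.

The lemmas are proved in Appendix C.

**Lemma 1.** *We have $\mathbb E\langle(\widehat V_t-V^h_t)^2\rangle\le CK/m$. If the dynamics shift is at most $\Delta$, there is a random variable $Z\ge0$ with $\mathbb EZ^2\le C(K/m+1/n)$ such that*
$$\langle|v_t|^j\rangle\le C(\Delta^j+Z)\qquad(2\le t\le T,\ 1\le j\le I+1).$$

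**Lemma 2.** *Let $X_1,\dots,X_\nu$ be independent, with $\nu\le T+I$. Suppose that each carries one or two states, with joint density at most $C$. Partition these states into sets $\mathcal J$, called junctions. Join each $X_l$ to the junction of each of its states, and suppose that the resulting bipartite multigraph is a forest. Assume*
$$|\psi(X_1,\dots,X_\nu)|\le C\prod_{\mathcal J}K^{|\mathcal J|-1}\,\mathbb I(\text{the states in }\mathcal J\text{ agree}).$$
*Then the average of $\psi$ over the product of $\nu$ independent samples, each of size at least $cn$, has variance at most $Cn^{-1}(K/n)^{\nu-1}$.*

**Lemma 3.** *Let $0\le\delta\le1/2$, $0\le\beta\le1/4$ and $(\omega,\xi)\sim\Pi_{i,\theta}$.*

*(a) The variable $\overline\xi=\frac\xi2\sum_{y=\pm1}y^i/(1-\delta\omega y)$ satisfies $|\overline\xi|\le2$ and $\mathbb E\overline\xi=\theta a$, where $a\ge(\delta/2)^i$ does not depend on $\theta$.*

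*(b) Given $(\omega,\xi)$, take $N$ independent observations with densities $1-\delta\omega y_l+\beta\xi\eta_l$ relative to fixed laws. Here $y_l\in\{\pm1\}$ and $\eta_l\in\{-1,0,1\}$ are functions of observation $l$. Their marginal joint law $P_{\theta,\beta}$ satisfies*
$$\mathrm{KL}(P_{\theta,\beta},P_{-\theta,\beta})\le4\cdot36^N\theta^2\delta^{2i}\,\mathbb I(N>i),$$
$$\mathrm{KL}(P_{\theta,\beta},P_{0,0})\le2\cdot36^N\{\mathbb I(N>i)+\beta^4\mathbb I(N\ge2)\}.$$

*(c) If $N$ is binomial with mean $\lambda\le1$, then $\mathbb E[36^N\mathbb I(N\ge l)]\le e^{36}\lambda^l$.*

**Lemma 4.** *Suppose that two priors induce laws of the data with KL divergence at most $1/50$. Suppose that the prior means of $\tau$ differ by $\ell$, and that both prior standard deviations are at most $\ell/40$. Then every estimator has worst-case MSE at least $c\ell^2$ over the two supports. Every interval with coverage $3/4$ on both supports has expected length at least $c\ell$ under each prior.*

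### A.2. Proofs

**Proof of Theorem 1.** The conditional mean of each inner factor in (2), given $S_l$, is $v_l(S_l)$. Matching $S_l$ to $S'_{l-1}$ contributes the factor $q_l/\widehat q_l=1-v_l$. The Markov property therefore gives
$$\mathbb E'\psi_{t,\mathbf i}=\mathbb E^1\Big[R_t\prod_{l=2}^t\{1-v_l(S_l)\}v_l(S_l)^{i_l}\Big].$$
As formal power series, $\prod_l(1-v_l)\sum_{\mathbf i}\prod_lv_l^{i_l}=1$. Restricting the sum to $|\mathbf i|\le j$ thus gives one plus a polynomial whose monomials all have degree at least $j+1$. Since the $v_l$ are bounded, this polynomial is at most $C\sum_l|v_l|^{j+1}$ in absolute value. State densities under the treatment are at most $1/\epsilon$, so
$$\big|\mathbb E'(\widehat\tau_j+\widehat J_h)-J^1\big|\le C\sum_{l=2}^T\langle|v_l|^{j+1}\rangle.\tag{4}$$

Next, expand the inner products in (2). Each resulting term satisfies Lemma 2 with $\nu\le T+j$. Junction $l$ consists of $S'_{l-1}$, $S_l$ and those $Y_{l,b}$ that occur in the term; any other state is a junction by itself. Also, $\widehat J_h$ is an average of bounded variables. Hence
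$$\mathrm{Var}'(\widehat\tau_j)\le C\sigma_j^2.\tag{5}$$
Finally, $\mathbb E'\widehat J_h=\langle d_1\widehat V_1\rangle$ and $\tau+b_h=J^1-\langle d_1V^h_1\rangle$. Lemma 1, (4) and (5) give the claim, since $1/n\le\sigma_j^2$. ∎

**Proof of Theorem 2.** The sequence $\sigma_j$ is increasing and $\sigma_I>1$. The maximum defining $\Gamma$ is therefore attained at some index $i\le I$.

*Upper bound.* If $\sigma_0>1$, then $\Gamma(\Delta)=1$ and the estimator zero suffices. Otherwise, let $j^*$ be the largest index with $\sigma_{j^*}\le\Delta^{j^*}$. Then
$$\max(\sigma_{j^*},\Delta^{j^*+1})\le\Gamma(\Delta).\tag{6}$$
Apply Theorem 1, noting that $K/m\le K/n^2\le\sigma_0^2$.

*Lower bound of order $\Gamma(\Delta)$.* Fix a maximizing $i\le I$, and put $\delta=\Delta/2$ and $\beta=1/4$. Draw independent pairs $(\omega_g,\xi_g)\sim\Pi_{i,\theta}$ and independent fair signs $\zeta_{t,g}$ for $2\le t\le T$. Set
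$$z_1(s)=1,\qquad z_t(s)=\zeta_{t,g}\,x\quad(t\ge2),\qquad q(s)=1-\delta\omega_gy.$$
Define the transitions
$$p^1_t(s,s')=1+\tfrac12z_t(s)z_{t+1}(s'),\qquad p^0_{T-1}(s,s')=q(s').\tag{7}$$
All other initial and transition densities, including the historical ones, equal one. All rewards vanish, except that the treated reward in period $T$ is $\pm1$ with mean
$$r^1_T(s)=\beta\xi_gz_T(s)y^i/q(s).$$
These instances belong to $\mathcal M(0,\Delta)$ and share one historical law.

Under constant treatment, $S_T$ has density $1+2^{1-T}z_T$. Averaging over $x$ and $y$ gives
$$\tau=2^{1-T}\beta\,G^{-1}\sum_g\overline\xi_g.\tag{8}$$
We compare the priors with parameters $\theta$ and $-\theta$, where $\theta>0$.

Control transitions forget the current state. Apart from ancillary initial states, the data therefore consist of $n$ treated observations per period, all independent given the instance. Their group labels are independent and uniform, whatever the instance.

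Form a graph whose nodes are a root and the pairs $(t,g)$ with $2\le t\le T$. A treated transition in period 1 joins the root to the node at its endpoint. A treated transition in period $2\le t<T$ joins the nodes at its two endpoints. Call a node *rooted* if it is connected to the root.

The expected number of self-avoiding paths with $l$ edges from $(T,g)$ to the root is at most $(2\lambda)^l$. Indeed, a step has at most $2G$ destinations and $n$ observations for each, with probability $G^{-2}$ per choice. The final step has $n$ choices, each of probability $G^{-1}$. Every such path has $l\ge T-1$, so
$$\mathbb P\{(T,g)\text{ is rooted}\}\le C\lambda^{T-1}.\tag{9}$$

Now reveal additional signs $\zeta'$, which can only increase the KL divergence. Under the first prior, let $\zeta'=\zeta$. Under the second, let $\zeta'=\zeta$ at rooted nodes and $\zeta'=-\zeta$ elsewhere. Given the group labels, the $\zeta'$ are independent fair signs under both priors. The likelihood of the treated transitions before period $T$ involves only products of signs along edges, with sign one at the root. These products are unchanged by the flip. Thus those transitions and $\zeta'$ have the same joint law under both priors.

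Condition on them and on all group labels. The treated observations in period $T$ are then independent across groups. Within group $g$, the density of $(x,y,R_T)$ given the instance is
$$1-\delta\omega_gy+\beta(\xi_g\zeta_{T,g})\,xy^iR_T.$$
If $(T,g)$ is not rooted, then $(\omega_g,\xi_g\zeta_{T,g})$ has law $\Pi_{i,\theta\zeta'_{T,g}}$ under both priors, and the group contributes no divergence. If it is rooted, the two parameters are opposite, and Lemma 3(b) applies. The number of these observations in group $g$ is binomial with mean $\lambda$, independently of the graph. By (9) and Lemma 3(c),
$$\mathrm{KL}\le CG\lambda^{T-1}\theta^2\delta^{2i}\lambda^{i+1}\le C\theta^2\Delta^{2i}/\sigma_i^2.$$

Choose $\theta=c_0\min(1,\sigma_i/\Delta^i)$, with $c_0$ small enough that this bound is at most $1/50$. By (8) and Lemma 3(a), the prior means of $\tau$ differ by at least $c\,\Gamma(\Delta)\ge cn^{-1/2}$. The prior standard deviations are $O(K^{-1/2})=o(n^{-1/2})$. Lemma 4 gives the lower bound $c\,\Gamma(\Delta)^2$.

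*Lower bound of order $B$.* Take $i=I$, $\delta=1/2$ and $\theta=\pm1$, and define $q$ as above. Let
$$p^1_{T-1}(s,s')=q(s'),\qquad r^0_T(s)=\beta\xi_gy^I/q(s),\qquad r^h_T=0.\tag{10}$$
The two rewards in (10) take values $\pm1$. All other rewards vanish, and all other initial and transition densities equal one. These instances belong to $\mathcal M(2\beta,0)\cap\mathcal N(2\beta)$ and share one historical law. They have $\tau=-\beta G^{-1}\sum_g\overline\xi_g$.

Only the $n$ control observations in period $T$ depend on the instance. Conditioning on their groups and applying Lemma 3 gives
$$\mathrm{KL}\le CG\lambda^{I+1}\le Cn^{1-\gamma I}\le C/n.\tag{11}$$
The prior means differ by at least $c\beta$, and the standard deviations are $O(\beta K^{-1/2})$. Lemma 4 with $\beta=B/4$ gives the lower bound $cB^2$. The larger of the two lower bounds proves the theorem. ∎

**Proof of Corollary 1.** The case $\sigma_0>1$ follows from the final projection. Otherwise, by Theorem 1 and Markov's inequality, with probability at least $1-\alpha$,
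$$|\widehat\tau_j-\tau-b_h|\le L(\sigma_j+\Delta^{j+1})\quad\text{for all }j\le I.$$
After step $j^*$, the running estimate is within $3L\Gamma(\Delta)$ of $\tau+b_h$, by (6). Each later interval contains a point within $L\Delta^{j^*+1}$ of $\tau+b_h$. The projection lies between that point and the running estimate, so the bound persists. The final projection cannot increase the distance to $\tau$. ∎

**Proof of Theorem 3.** Exchange the two arms in (10), take $\beta=1/4$, and let the history have the law of the control policy. Then $\tau=\beta G^{-1}\sum_g\overline\xi_g$, and its two prior means differ by a constant.

For (ii), the informative observations are the $n$ treated observations in period $T$ and the $m$ historical final states. The latter have density $q$, so Lemma 3(b) covers them with $\eta_l=0$. The bound (11) holds with $n+m$ in place of $n$, and Lemma 4 applies.

For (i), take $m=0$. The control reward and value functions are identically zero, so they carry no information.

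For (iii), keep the same rewards and set $p^1_{T-2}(s,s')=q(s')$. Let the control leave the state unchanged in period $T-1$, and make all other transitions uniform. Every marginal state density lies in $[1/2,3/2]$. The historical law does not depend on the instance, and $\tau$ is unchanged. Days treated in period $T$ have $S_T=S_{T-1}$ with density $q$. The informative data are therefore exactly those in (i). ∎

**Proof of Corollary 2.** In the instances used for Theorem 3(i), all control rewards vanish. Thus (1) equals $\widehat J^1_e$, a function of $\mathcal D_e$, whatever the weight. The second statement is Theorem 1 with $j=0$. ∎

**Proof of Theorem 4.** *Coverage.* With the pilots held fixed, define
$$\rho_t(s)=\mathbb E[R_t+\widehat V_{t+1}(S_{t+1})-\widehat V_t(s)\mid S_t=s,A_t=0],$$
$$Q=\mathbb E'\widehat Q=\sum_{t\ge2}\langle v_t^2\rangle+\sum_{t\ge1}\langle(u_t\rho_t)^2\rangle.$$
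Telescoping gives $J^0-\langle d_1\widehat V_1\rangle=\sum_t\mathbb E^0\rho_t(S_t)$. Together with (4) and Assumption 1, this yields $|\mathbb E'\widehat\tau_0-\tau|\le C\sqrt Q$.

Each term of $\widehat Q$ is a two-sample average. Its kernel is a bounded function plus a bounded multiple of $K\mathbb I(S=\widetilde S)$, where $S$ and $\widetilde S$ are the two sampled states. By Lemma 2,
$$\mathrm{Var}'(\widehat Q)\le CK/n^2=C\kappa^4.$$
Chebyshev's inequality and (5) show that, with probability at least $1-\alpha$,
$$|\widehat\tau_0-\tau|\le C(\sigma_0+\sqrt Q),\qquad Q\le\max(\widehat Q,0)+C\kappa^2.$$
This proves coverage for large $L$.

*Upper bound on length.* The length never exceeds $4T$, so assume $\kappa\le1$. On $\mathcal N(D)$, the historical Bellman equation gives
$$|\rho_t|\le CD+C\langle|\widehat V_{t+1}-V^h_{t+1}|\rangle+|\widehat V_t-V^h_t|.$$
Both $\sqrt{K/m}$ and $n^{-1/2}$ are at most $\kappa^2$. Lemma 1 therefore gives $\mathbb EQ\le C(D^2+\kappa^2)$. Since $\mathbb E|\widehat Q-Q|\le C\kappa^2$, Jensen's inequality proves the length bound.

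*Lower bound on length.* Apply the interval part of Lemma 4 three times. Construction (7) with $\Delta=0$ lies in $\mathcal N(0)$ and gives $c\min(1,\sigma_0)$. Construction (10) with $\beta=D/4$ lies in $\mathcal N(D)$ and gives $cD$.

Finally, compare (10) at $(\theta,\beta)=(1,\beta_0)$ with (10) at $(0,0)$. The second prior lies in $\mathcal N(0)$ and has $\tau=0$. Lemma 3 gives
$$\mathrm{KL}\le CG(\lambda^{I+1}+\beta_0^4\lambda^2)\le C(1/n+\beta_0^4/\kappa^4).$$
Take $\beta_0$ to be a small constant times $\min(1,\kappa)$. This gives $c\min(1,\kappa)$ and completes the proof. ∎

**Proof of Corollary 3.** The conditions imply $\kappa\le\sigma_0\to0$. The first two length lower bounds above use coverage only on $\mathcal N(D)$. ∎

## B. Extension to Other Designs

**Theorem 5 (General designs).** *Fix a set of action sequences, each used on $n$ days, whose runs cover $\{1,\dots,T\}$. Let $k$ be the size of a smallest cover. If $m\ge nK$, the minimax MSE over $\mathcal N(0)$ is of order $\min(1,K^{k-1}/n^k)$.*

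**Proof.** Order a smallest cover by its starting periods $1=t_1<\dots<t_k$, and put $t_{k+1}=T+1$. Run $l$ contains the periods $t_l,\dots,t_{l+1}-1$. For $l\ge2$ it follows a control period, so Definition 2, applied to its action sequence, estimates its starting density. Use (2) with $\mathbf i=0$ and with these segments in place of single transitions. Each reward needs at most $k$ segments. The proof of Theorem 1 gives MSE at most $C\{n^{-1}(K/n)^{k-1}+K/m\}$. Projecting onto $[-2T,2T]$ proves the upper bound.

For the lower bound, use (7) with $\delta=0$, and give the final treated reward mean $\pm\theta z_T$, where $0<\theta\le1/2$. Then $\tau=\pm2^{1-T}\theta$. Form the graph and reveal $\zeta'$ as before. Only final treated rewards at rooted nodes contribute to the KL divergence, and each contributes at most $C\theta^2$.

For any such reward, there is a chain of distinct observed runs that leads from its own run to a run containing period 1, with consecutive runs sharing a nonroot node. Runs that share a node overlap or are adjacent in time. The chain therefore covers the day and has $l\ge k$ members. There are at most $(Cn)^l$ choices of its runs and meeting times. Each choice imposes $l-1$ acyclic equalities on independent uniform group labels, and so has probability $G^{1-l}$. Hence
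$$\mathrm{KL}\le C\theta^2\sum_{l\ge k}(Cn)^lG^{1-l}\le C\theta^2n^k/K^{k-1}.$$
Take $\theta^2$ to be a small constant times $\min(1,K^{k-1}/n^k)$, and apply Lemma 4. ∎

## C. Proofs of the Auxiliary Lemmas

**Proof of Lemma 1.** The number $N$ of historical days with $S_t=s$ is binomial, with success probability at least $\epsilon/K$. Given $N$, the MSE of $\widehat V_t(s)$ is at most $2T^2/(N+1)$. Since $\mathbb E(N+1)^{-1}\le K/(\epsilon m)$, the first claim follows.

Let $W=dp^h/K^2$ be the historical law of $(S_{t-1},S_t)$, and let $\widetilde W=\widetilde d\,\widetilde p/K^2$ be the fitted law. The maximum in $\|\cdot\|_\square$ is attained at sign vectors. Hoeffding's inequality and a union bound over $4^K$ pairs give $\mathbb E\|\widehat W-W\|_\square^2\le CK/m$. Since $W$ is feasible in Definition 2, we have $\|\widetilde W-W\|_\square\le2\|\widehat W-W\|_\square$.

Put $u=u_{t-1}$, and write $(up)(s')=\langle u(\cdot)p(\cdot,s')\rangle$. We use the identity
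$$\widetilde p-p^h=d^{-1}\{(\widetilde d\,\widetilde p-dp^h)+(d-\widetilde d)\widetilde p\}.$$
Multiply it by $u(s)\chi(s')/K^2$, where $|\chi|\le1$, and sum over $s,s'$. Each of the two terms is at most $\epsilon^{-2}\|\widetilde W-W\|_\square$ in absolute value. For the second, sum over $s'$ first and note that $(d-\widetilde d)/K$ is a marginal of $W-\widetilde W$. Thus
$$\langle|u\widetilde p-up^h|\rangle\le C\|\widehat W-W\|_\square.$$

Given the history, $\widehat q_t$ is an average of bounded functions with mean $u\widetilde p$. Therefore $e_t=\widehat q_t-up^h$ satisfies $\mathbb E[\langle|e_t|\rangle^2]\le C(K/m+1/n)$ and $|e_t|\le1/\epsilon$. Since $q_t=up^0_{t-1}$, we have $|v_t|\le(\Delta+|e_t|)/\epsilon$. Take $Z=\sum_t\langle|e_t|\rangle$. ∎

**Proof of Lemma 2.** For a nonempty $F\subseteq\{1,\dots,\nu\}$, let $n_{\mathcal J}$ count the states in junction $\mathcal J$ that are carried by $X_F$. Put $e=\sum_{\mathcal J}(n_{\mathcal J}-1)_+$. The subgraph on $F$ and its neighboring junctions is a forest, so $e\le|F|-1$.

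Bound the laws of the other states by a constant times the uniform law, and integrate them out. This shows that $|\mathbb E(\psi\mid X_F)|\le CK^e$, and that the conditional mean vanishes unless the states of $X_F$ agree within each junction. That event has probability at most $CK^{-e}$. Hence $\mathbb E[\{\mathbb E(\psi\mid X_F)\}^2]\le CK^{|F|-1}$.

Group pairs of summands by the set $F$ of observations that they share. The variance is then at most $C\sum_{F\ne\emptyset}n^{-|F|}K^{|F|-1}$. The claim follows because $K\ge n$. ∎

**Proof of Lemma 3.** Let $H_i$ be the Chebyshev polynomial, so that $H_i(\omega)=\cos(iU)$. Expanding $\cos^lU$ shows that $\mathbb E[H_i(\omega)\omega^l]$ is zero for $l<i$, equals $2^{-i}$ for $l=i$, and is always nonnegative.

(a) The law of $\omega$ is symmetric, and $y^iH_i(\omega)=H_i(y\omega)$. Hence
$$a=\mathbb E\frac{H_i(\omega)}{1-\delta\omega}=\sum_{l\ge0}\delta^l\,\mathbb E[H_i(\omega)\omega^l]\ge(\delta/2)^i.$$
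The bound on $|\overline\xi|$ follows from $\delta\le1/2$.

(b) The marginal density is $\Lambda_{\theta,\beta}=\mathbb E\prod_l(1-\delta\omega y_l+\beta\xi\eta_l)$, which is at least $4^{-N}$. Expand the product into $3^N$ monomials. The mean of a monomial depends on $\theta$ only if it contains an odd power of $\xi$ and at least $i$ factors of $\delta\omega$. At $\theta=0$, all odd powers of $\xi$ vanish in expectation. Consequently,
$$|\Lambda_{\theta,\beta}-\Lambda_{0,\beta}|\le3^N|\theta|\delta^i\,\mathbb I(N>i),\qquad|\Lambda_{0,\beta}-\Lambda_{0,0}|\le3^N\beta^2\,\mathbb I(N\ge2).$$
Bounding the KL divergence by the $\chi^2$ divergence gives both claims.

(c) Sum the inequality $\mathbb P(N=j)\le\lambda^j/j!$, weighted by $36^j$, over $j\ge l$. ∎

**Proof of Lemma 4.** By Pinsker's inequality, the total variation distance is at most $1/10$. By Chebyshev's inequality, $\tau$ is within $\ell/4$ of its prior mean with probability at least $0.99$ under each prior.

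Under one of the priors, the estimator falls on the wrong side of the midpoint of the two means with probability at least $0.45$. Its error is then at least $\ell/4$ with probability at least $0.44$.

Under either prior, a valid interval comes within $\ell/4$ of that prior's mean with probability at least $0.74$. By the total variation bound, it comes within $\ell/4$ of the other mean with probability at least $0.64$. Its length is therefore at least $\ell/2$ with probability at least $0.38$. ∎
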